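# The limits of bundling licensed and unlicensed wireless service for heterogeneous customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Berry showed that competing wireless service providers (SPs) gain by selling licensed and unlicensed service as one flat-priced bundle, provided that the fraction $\alpha$ of time customers spend on the unlicensed band is below a threshold. All of their customers have the same $\alpha$. We ask how much of this result survives when $\alpha$ varies across customers but never exceeds the threshold. We use their linear model with $M\ge2$ symmetric incumbents and no entrants, and we allow mixed pricing strategies. Let $\kappa$ bound the ratio between the licensed times of any two customers. In every equilibrium, each SP earns at least a fraction $(1-o(1))/(2\ln\kappa)$ of its unbundled profit as $\kappa\to\infty$. Examples show that this order is tight for every fixed $M$, including a duopoly. In the limit of many SPs we find the worst-case fraction exactly for every $\kappa>1$: it is the root $\rho\in(0,1)$ of $1/\rho+\ln\rho=1+2\ln\kappa$. In suitable large markets, an arbitrarily small minority of customers pushes both profit and social welfare down to nearly this fraction of their unbundled values. For $\kappa=1.1$ the fraction is about $0.57$.

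## I. Introduction

A wireless subscription usually covers both cellular and Wi-Fi access at a single price. Subscribers divide their time between the two very differently. One who rarely leaves Wi-Fi coverage pays the same fee as one who travels all day, but adds much less congestion to the SP's licensed band. This paper studies how that difference affects competition.

Nguyen et al. [1] showed that when the two services are sold separately, competition drives the price of unlicensed service to zero. Wang and Berry [2] proposed bundling as a way around this. In their model every customer spends a fraction $\alpha$ of its time on the unlicensed band. With linear demand and congestion, competing incumbents all earn more with bundling whenever $\alpha$ is below a threshold $\alpha_0$ [2, Theorem 9]. They name heterogeneous customers as an open extension. Their later model of LTE-U [3] also gives all customers of an SP the same mix of bands.

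We let $\alpha$ vary across customers while keeping every value at most $\alpha_0$. A market made up of any one class of customers would therefore earn at least the unbundled profit. A mixture can earn far less. For the linear model with symmetric incumbents and no entrants, we prove three results in terms of the ratio $\kappa$ between the largest and smallest values of $1-\alpha$.

1. For any number of SPs, each keeps an explicit fraction $\underline\rho(\kappa)\sim1/(2\ln\kappa)$ of its unbundled profit in every equilibrium.
2. For every fixed number of SPs, there are markets in which all SPs keep only an $O(1/\ln\kappa)$ fraction in every equilibrium.
3. With many SPs, the worst-case fraction is exactly the number $\rho(\kappa)$ in the abstract. The examples need only an arbitrarily small minority of atypical customers, and social welfare falls by at least as large a factor.

The cause is adverse selection. A low price attracts the customers who use the licensed band least, and these are the most profitable ones. Cream skimming and separation of this kind go back to Rothschild and Stiglitz [4] and Riley [5]. Our large-market outcome is a congestion analogue of their separating outcome, and of the competitive search equilibrium of Guerrieri, Shimer and Wright [6]. Lee [7] studies the pricing of congested facilities under imperfect information, and Cachon and Feldman [8] compare subscriptions with per-use fees for a congested firm. We also use the potential method of Beckmann et al. [9], and we examine the highest equilibrium price as in Varian's model of sales [10]. Our contribution is the worst-case bounds, which apply to all mixed equilibria of the pricing game. We know of no earlier bounds of this kind for bundled spectrum.

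Section II gives the model, Section III states the results, and Section IV evaluates the bounds. Section V concludes. The proofs are in the appendices.

## II. System model

There are $M\ge2$ incumbent SPs, each with licensed bandwidth $B>0$, and one unlicensed band of bandwidth $W>0$. As in the linear model of [2], the congestion on a band is its traffic divided by its bandwidth, and the inverse demand is $P(q)=1-q$.

Customers belong to classes $k=1,\dots,K$, with masses $m_k>0$ summing to one. Class $k$ spends a fraction $\alpha_k$ of its time on the unlicensed band and $\theta_k=1-\alpha_k$ on its SP's licensed band, where
$$1\ge\theta_1>\dots>\theta_K>0.$$
A class with larger $\theta_k$ is called *heavier*. The *spread* of the market is $\theta_1/\theta_K$. Willingness to pay is independent of class, so class $k$ has inverse demand $1-q/m_k$.

SP $i$ announces a price $p_i\ge0$. A price of $1$ or more attracts nobody, so we identify all such prices with $1$. Let $x_{ik}\ge 0$ be the mass of class $k$ served by SP $i$, and put
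$$x_i=\sum_kx_{ik},\qquad q_k=\sum_ix_{ik},\qquad y_i=\sum_k\theta_kx_{ik},\qquad U=\sum_k\alpha_kq_k.$$
The congestion is $c_i=y_i/B$ on the band of SP $i$ and $h=U/W$ on the unlicensed band. The Wardrop equilibrium conditions are
$$p_i+\theta_kc_i+\alpha_kh\ \ge\ 1-q_k/m_k,\qquad\text{with equality if }x_{ik}>0.\tag{1}$$

An *equilibrium* consists of a measurable choice of Wardrop equilibrium for every price vector, together with a mixed Nash equilibrium of the resulting pricing game. We write $\pi_i=\mathbb E[p_ix_i]$ for the profit of SP $i$. Social welfare is
$$SW=\mathbb E\sum_k\frac{q_k^2}{2m_k}+\sum_i\pi_i.$$
The case $K=1$ is the model of [2].

### A. Price competition with unbundled unlicensed access

We use the benchmark of [1], [2]. Each customer buys service on a single band, so its class plays no role, and the unlicensed price is zero [2, Lemma 1]. If $\lambda$ is the common delivered price (price plus congestion), then $y_i=B(\lambda-p_i)$ and $1-\lambda=W\lambda+\sum_iy_i$. Hence $\partial y_i/\partial p_i=-1/a$, where
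$$a=\frac1B+\frac1{1+W+(M-1)B}.$$
The first-order conditions give each SP the traffic, price and profit
$$y^u=\frac1{M+(1+W)(a+1/B)},\qquad p^u=ay^u,\qquad \pi^u=a(y^u)^2.$$
From now on $\lambda=p^u+y^u/B$ is the equilibrium delivered price, $Q^u=1-\lambda$ is the mass served, and $SW^u=(Q^u)^2/2+M\pi^u$.

The threshold $\alpha_0$ in the proof of [2, Theorem 9] is the share of these customers on the unlicensed band. With $\theta_0=1-\alpha_0$,
$$\theta_0Q^u=My^u,\qquad \alpha_0Q^u=W\lambda,\qquad \theta_0=\frac{MB}{MB+(1+aB)W}.\tag{2}$$
We call a market *admissible* if $\alpha_k\le\alpha_0$ for every class $k$.

### B. Customer choice under bundling

Define
$$N(\mathbf x)=\sum_k\frac{q_k^2}{m_k}+\sum_j\frac{y_j^2}{B}+\frac{U^2}{W},\qquad \Phi_{\mathbf p}(\mathbf x)=\sum_j(1-p_j)x_j-\tfrac12N(\mathbf x).$$

**Lemma 1.** *An equilibrium exists. The Wardrop equilibria at prices $\mathbf p$ are the maximizers of $\Phi_{\mathbf p}$ over $\mathbf x\ge0$, and each maximizer $\mathbf x$ has the following properties.*

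*(i) For every $\mathbf x'\ge0$ and every $i$,*
$$\Phi_{\mathbf p}(\mathbf x)-\Phi_{\mathbf p}(\mathbf x')\ge\tfrac12N(\mathbf x-\mathbf x')\ge\tfrac a2(y_i-y_i')^2.$$

*(ii) If $\mathbf x'$ is a Wardrop equilibrium at $\mathbf p'$, then $N(\mathbf x-\mathbf x')\le\sum_j(p_j'-p_j)(x_j-x_j')$. In particular, prices determine all $q_k$ and $y_j$, and a unilateral price cut never reduces an SP's customer mass.*

*(iii) If $p_i\ge p_j$, then $y_i\le y_j$. If $p_i>p_j$, every class served by $i$ is at least as heavy as every class served by $j$.*

The symmetric pure equilibrium of [2, Corollary 1] does not carry over, which is why we allow mixed strategies. Suppose all SPs announce the same positive price and at least two classes are served. All SPs carry the same licensed traffic, so some SP serves a class heavier than one served by a rival. Exchanging equal amounts of licensed traffic from these two classes gives a Wardrop equilibrium in which that SP has more customers. By (ii), an arbitrarily small price cut secures at least that many.

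## III. Different cases with heterogeneous $\alpha$

Let $D(z)=z-1-\ln z$. For $\kappa>1$, define $\underline\rho(\kappa)$ and $\rho(\kappa)\in(0,1)$ by
$$\underline\rho(\kappa)=\max_{0<z\le1/\kappa}\frac{(1-\kappa z)^2}{2D(z)},\qquad D\big(1/\rho(\kappa)\big)=2\ln\kappa.\tag{3}$$

### A. Any number of incumbent SPs

**Theorem 1.** *In every equilibrium of an admissible market with spread at most $\kappa$, every SP earns $\pi_i\ge\underline\rho(\kappa)\,\pi^u$.*

Taking $z=1-\sqrt{\kappa-1}$ shows that $\underline\rho(\kappa)\to1$ as $\kappa\downarrow1$. With one class we therefore recover the inequality $\pi_i\ge\pi^u$ of [2], now for all mixed equilibria. For large $\kappa$, taking $z=1/(\kappa\ln\kappa)$ and noting that $D(z)\ge D(1/\kappa)$ in (3) gives $\underline\rho(\kappa)\sim1/(2\ln\kappa)$.

The logarithm arises because an SP may have to choose among about $\ln\kappa$ price scales, each suited to different customers. It disappears under *metered pricing*, in which SP $i$ announces a rate $p_i$ and charges class $k$ the amount $\theta_kp_i$.

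**Corollary 1.** *In an admissible market with metered pricing, every SP earns at least $\pi^u$ in every equilibrium, whatever the spread.*

The profit losses below are therefore also losses relative to metered pricing for the same customers.

### B. A fixed number of incumbent SPs

**Theorem 2.** *For all integers $M\ge2$ and $n\ge1$, there is a market with $M$ SPs, spread $100M\,2^n$, and $\alpha_k<\alpha_0$ for all $k$, in which every equilibrium satisfies*
$$\pi_i\le\frac{90M^4}{n}\,\pi^u\qquad\text{for all }i.$$

Together with Theorem 1, this shows that for each fixed $M$ the worst-case ratio $\pi_i/\pi^u$ over admissible markets of spread at most $\kappa$ is $\Theta(1/\ln\kappa)$ as $\kappa\to\infty$. This remains true if the SPs may select their preferred equilibrium.

In the example, more than 99% of customers are in the lightest class, and the cheapest SP wins all of their business unless prices are very high. A more expensive SP is left with heavy customers, whose licensed traffic is divided evenly among $n$ scales. Any one price extracts revenue from only a few of these scales. Competition for the light customers then brings all profits down to this level.

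### C. Many incumbent SPs

As in [2, Section IV], we now fix the total licensed bandwidth $B_t$, put $B=B_t/M$, and let $M\to\infty$. The classes and $W$ stay fixed. We call this a *large market*. By (2), it is admissible for all $M$ exactly when
$$\theta_K\ge\theta_\infty:=\frac{B_t}{B_t+2W}.$$

**Theorem 3.** *Let $\kappa>1$.*

*(a) In a large market with $\theta_K\ge\theta_\infty$ and spread at most $\kappa$, every sequence of equilibria satisfies*
$$\liminf_{M\to\infty}\ \min_i\ \pi_i/\pi^u\ge\rho(\kappa).$$

*(b) For every $\eta>0$ there is a large market with $\theta_K=\theta_\infty$, spread $\kappa$ and $m_K\ge1-\eta$ such that, for all sufficiently large $M$, every equilibrium satisfies*
$$\max_i\pi_i\le(\rho(\kappa)+\eta)\,\pi^u\qquad\text{and}\qquad SW\le(\rho(\kappa)+\eta)\,SW^u.$$

Since $\rho(\kappa)\sim1/(2\ln\kappa)$, the leading constant in Theorem 1 cannot be improved by any bound that holds for all $M$. At the other extreme, (3) gives $1-\rho(\kappa)\sim2\sqrt{\kappa-1}$ as $\kappa\downarrow1$, so a small spread has a disproportionate effect.

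If the minority in (b) is removed, both ratios tend to $1$ (see Appendix D). The size of the minority matters little because, in the limit, different classes use different SPs. An SP serving one class must be congested enough to keep out the next heavier class, and it achieves this with a low price. These constraints accumulate from class to class until they reach the majority.

## IV. Numerical results

The table evaluates (3) to two decimal places.

| Spread $\kappa$ | 1.01 | 1.1 | 2 | 10 |
|---|---|---|---|---|
| Guarantee for every $M$, $\underline\rho(\kappa)$ | 0.80 | 0.53 | 0.23 | 0.11 |
| Exact worst case in large markets, $\rho(\kappa)$ | 0.82 | 0.57 | 0.27 | 0.13 |

The guarantee is close to the best possible at these moderate spreads too. A small minority whose licensed time exceeds the majority's by at most 10% can cost the SPs about 43% of their profit.

## V. Conclusion

We measured how far the profit advantage of bundling extends to heterogeneous customers in the linear symmetric model. In admissible markets, the worst-case fraction of unbundled profit has order $1/\ln\kappa$ for each fixed number of SPs and equals $\rho(\kappa)$ in large markets. Metering licensed time restores at least the unbundled profit.

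The exact worst case for a given finite $M$ remains open, and we have not optimized the constant in Theorem 2. Unequal licensed bands, entrants and nonlinear congestion are also not covered.

## Appendix A. Proof of Lemma 1

Conditions (1) are the optimality conditions for the concave quadratic $\Phi_{\mathbf p}$ on $\mathbf x\ge0$. Maximizers exist, and (1) gives $q_k\le m_k$. Expanding $\Phi_{\mathbf p}$ around a maximizer gives the first inequality in (i).

For the second, let $\Delta$ denote differences between $\mathbf x$ and $\mathbf x'$. Since $\Delta y_i=\sum_k\Delta q_k-\Delta U-\sum_{j\ne i}\Delta y_j$, the Cauchy–Schwarz inequality gives
$$(\Delta y_i)^2\le\big(1+W+(M-1)B\big)\big(N(\mathbf x-\mathbf x')-(\Delta y_i)^2/B\big),$$
as required. Adding the first inequality of (i) at $\mathbf p$ and at $\mathbf p'$ gives (ii).

If SP $i$ serves class $k$, then (1) gives $p_i-p_j\le\theta_k(c_j-c_i)$. If SP $j$ serves class $l$, it gives $p_i-p_j\ge\theta_l(c_j-c_i)$. These imply (iii).

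For existence we use the theorem of Simon and Zame [11]. It applies to finitely many players with compact metric strategy spaces and a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. It states that some measurable selection of the correspondence has a mixed Nash equilibrium.

The set of maximizers of $\Phi_{\mathbf p}$ has these properties as a correspondence on $[0,1]^M$, by concavity and the maximum theorem. So does the set of profit vectors, because profits are continuous and are linear in $\mathbf x$. For each $\mathbf p$, take the lexicographically smallest Wardrop equilibrium that yields the selected profits. This choice is measurable. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

The first step shows that a cheap SP carries at least its unbundled traffic.

**Lemma 2.** *In an admissible market, if $p_i=\min_jp_j$ and $p_i\le\theta_Kp^u$, then $y_i\ge y^u$.*

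*Proof.* Suppose $y_i<y^u$, and let $Q=\sum_kq_k$. By admissibility, Lemma 1(iii) and (2),
$$\theta_0Q\le\sum_jy_j<My^u=\theta_0Q^u.$$
Thus $Q<Q^u$ and $h\le\alpha_0Q/W<\lambda$. For each class, (1) now gives
$$1-q_k/m_k\le p_i+\theta_kc_i+\alpha_kh<\theta_k(p^u+y^u/B)+\alpha_k\lambda=\lambda.$$
Hence $Q>1-\lambda=Q^u$, a contradiction. ∎

Fix an equilibrium and an SP $i$. Let $X(t)$ and $Y(t)$ be the expectations of $x_i$ and $y_i$ when $i$ announces $t$ and the others follow their strategies. Then
$$tX(t)\le\pi_i,\qquad \theta_KX(t)\le Y(t)\le\kappa\theta_KX(t).\tag{4}$$

Hold the rivals' prices fixed for the moment, and let $V(t)$ be the maximum of $\Phi_{\mathbf p}$ when $p_i=t$. This is a convex function with subgradient $-x_i(t)$, so $V(t)-V(t')=\int_t^{t'}x_i(s)\,ds$ for $t<t'$. The allocation chosen at price $t'$ has potential $V(t')+(t'-t)x_i(t')$ at price $t$. Apply Lemma 1(i), take expectations, and use Jensen's inequality to obtain
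$$\frac a2\big(Y(t)-Y(t')\big)^2\le\int_t^{t'}X(s)\,ds-(t'-t)X(t').\tag{5}$$

It follows that $\pi_i>0$. Otherwise $X$ and $Y$ vanish at all positive prices, and (5) gives $Y(0)=0$, contrary to Lemma 2.

**Lemma 3.** *Let $\tau_i=\theta_K\sqrt{\underline\rho\,a\,\pi_i}$. For $0<t\le\tau_i$ we have $tY(t)\le\theta_K\pi_i$, with strict inequality if $t<\tau_i$.*

*Proof.* The maximum in (3) is attained at an interior point $z$. Its value and the first-order condition give
$$2\underline\rho\,D(z)=(1-\kappa z)^2,\qquad \underline\rho\,(1-z)=\kappa z(1-\kappa z).\tag{6}$$
Put $t'=t/z$ and $\xi=t'X(t')/\pi_i\in[0,1]$. By (4), the right side of (5) is at most
$$\pi_i\big[\ln(1/z)-(1-z)\xi\big]=\pi_i\big[D(z)+(1-z)(1-\xi)\big].$$
Using (6), we get
$$\left(\frac{t\,(Y(t)-Y(t'))}{\theta_K\pi_i}\right)^2\le\frac{t^2}{\tau_i^2}\Big[(1-\kappa z)^2+2\kappa z(1-\kappa z)(1-\xi)\Big]\le\frac{t^2}{\tau_i^2}(1-\kappa z\xi)^2.$$
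Also, (4) gives $tY(t')\le\kappa z\xi\,\theta_K\pi_i$. Therefore
$$\frac{tY(t)}{\theta_K\pi_i}\le\kappa z\xi+\frac t{\tau_i}(1-\kappa z\xi).$$
The lemma follows because $\kappa z\xi<1$. ∎

*Proof of Theorem 1.* A best response $t$ of SP $i$ is positive and satisfies $\theta_K\pi_i=\theta_KtX(t)\le tY(t)$. By Lemma 3, each SP $j$ therefore announces a price of at least $\tau_j$ almost surely.

Let $i$ have the smallest profit, and suppose $\pi_i<\underline\rho\,\pi^u$. We have $\underline\rho\le1$, since $2D(z)\ge(1-z)^2$ on $(0,1]$. Hence
$$\tau_i<\theta_K\underline\rho\sqrt{a\pi^u}\le\theta_Kp^u.$$
If $i$ announces $\tau_i$, no rival is cheaper, almost surely. Lemmas 2 and 3 then give $\tau_iy^u\le\theta_K\pi_i$. Squaring yields $\pi_i\ge\underline\rho\,a(y^u)^2=\underline\rho\,\pi^u$, a contradiction. ∎

*Proof of Corollary 1.* With metered pricing, the payment $p_jx_j$ becomes $p_jy_j$ in both the profit and the potential. Lemma 1(i) and the first claim of Lemma 1(iii) hold by the same proofs. Lemma 2 holds with the hypothesis $p_i\le p^u$, because class $k$ now faces the delivered price $\theta_k(p_i+c_i)+\alpha_kh$.

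Relations (4) and (5) hold with $X$ replaced by $Y$, with $\theta_K$ replaced by $1$, and with any $\kappa>1$. The argument above gives $\pi_i\ge\underline\rho(\kappa)\pi^u$ for every $\kappa>1$. Let $\kappa\downarrow1$. ∎

## Appendix C. Proof of Theorem 2

**The market.** Put
$$\varepsilon=\frac{2^{-n}}{100M}\le\frac1{400},\qquad B=2M,\qquad W=\frac{M^2}{\varepsilon},\qquad K=n+1.$$
Let $\theta_k=2^{1-k}$ for $k\le n$, and $\theta_K=\varepsilon$. Choose masses summing to one such that
$$\theta_km_k=\ell:=M\varepsilon m_K/n\qquad(k\le n).$$
The first $n$ classes have total mass $\ell(2^n-1)<0.01$, so $m_K>0.99$.

Since $0<aB-1<B/W\le\varepsilon$, equation (2) gives $\varepsilon/(1+2\varepsilon)\le\theta_0<\varepsilon$. Thus $\alpha_k<\alpha_0$ for all $k$. Also $\lambda\le1/W\le\varepsilon$, so $y^u=\theta_0(1-\lambda)/M\ge0.99\,\varepsilon/M$ and
$$\pi^u\ge(y^u)^2/B\ge0.49\,\varepsilon^2/M^3.\tag{7}$$

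**Customer choices.** Total licensed traffic is at most $(M+1)\varepsilon$, so $c_j\le\varepsilon$ for all $j$. Likewise $h\le1/W\le\varepsilon$. With $p_{\min}=\min_jp_j$, conditions (1) give
$$1-p_{\min}-\varepsilon\le q_k/m_k\le1-p_{\min}.\tag{8}$$

Suppose $p_{\min}\le0.9$. By (8), the first $n$ classes generate at least $M(1-10\varepsilon)>M-1$ times the licensed traffic of class $K$. So class $K$ generates less than $1/M$ of all licensed traffic. A cheapest SP carries at least $1/M$ of that traffic and must serve a heavier class. By Lemma 1(iii), no SP with price above $p_{\min}$ serves class $K$.

This has three consequences, valid for every price vector.

- **(F1)** A uniquely cheapest SP with price $t\le0.9$ serves a mass of at least $0.99(1-t-\varepsilon)\ge0.9(1-t)$.
- **(F2)** We have $x_i\le0.1$ unless $p_i=p_{\min}\le0.9$. When $p_{\min}>0.9$, this follows from (8).
- **(F3)** If $p_{\min}\le p_i/2$, then $p_ix_i\le R:=4M\varepsilon^2/n$.

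To check (F3), assume $p_ix_i>0$ and let $k$ be the lightest class served by $i$. Then $k\le n$, and $x_i\le\sum_{l\le k}m_l<2\ell/\theta_k$. Comparing $i$ with a cheapest SP in (1) gives $p_i/2\le p_i-p_{\min}\le\theta_k\varepsilon$. Hence $p_ix_i\le4\ell\varepsilon\le R$.

**One SP earns at most $2R$.** Fix an equilibrium. All profits are positive by Theorem 1. For $t\in(0,1]$, let $G_i(t)$ be the probability that every rival of $i$ has a price above $t/2$. By (F1), a deviation to $t/2$ shows that
$$\pi_i\ge0.2\,t\,G_i(t).\tag{9}$$
Let $H_i(t)$ be the probability that $x_i>0.1$ when $i$ announces $t$. If $t$ is a best response, then (F3) and (9) give
$$\pi_i\le R+0.1\,t\,G_i(t)+H_i(t)\le R+\pi_i/2+H_i(t).\tag{10}$$

Let $\bar p>0$ be the largest price in the union of the SPs' supports. There are three cases.

*No SP has an atom at $\bar p$.* Some SP $i$ has best responses $t\uparrow\bar p$. By (F2), $H_i(t)\to0$.

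*Some but not all SPs have an atom at $\bar p$.* Take $i$ with an atom. Then $\bar p$ is a best response of $i$, and $H_i(\bar p)=0$ by (F2).

*All SPs have an atom at $\bar p$.* Suppose $\bar p\le0.9$. When all announce $\bar p$, some SP $i$ serves at most $(1-\bar p)/2$, by (8). A slightly lower price gives it at least $0.9(1-\bar p)$ against these rival prices, by (F1). Against any other rival prices it does not reduce $x_i$, by Lemma 1(ii). This is a profitable deviation. So $\bar p>0.9$, and (F2) gives $H_i(\bar p)=0$ for all $i$.

In each case, (10) yields an SP $i$ with $\pi_i\le2R$.

**Every SP earns at most $11R$.** Let $j\ne i$. The smallest price $\underline t$ in the support of $j$ is at least $\pi_j>0$, because $x_j\le1$. Choose a best response $t<2\underline t$ of $j$. Then $p_j>t/2$ almost surely, so $G_i(t)\ge G_j(t)$. By (F3) and (9),
$$\pi_j\le R+t\,G_j(t)\le R+5\pi_i\le11R.$$
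Finally, (7) gives $11R/\pi^u\le44M^4/(0.49\,n)<90M^4/n$. ∎

## Appendix D. Proof of Theorem 3

Let $c^u=1/(2+2W+B_t)$. As $M\to\infty$ we have $aB\to1$, and so
$$y^u/B\to c^u,\qquad p^u\to c^u,\qquad \pi^u/B\to(c^u)^2,\qquad \lambda\to2c^u.$$

### Limit outcomes

Conditions (1) imply $c_j\le1/\theta_K$. Hence $x_j\le C/M$ with $C=B_t/\theta_K^2$. Let $F_{\mathbf p}$ be the empirical distribution function of the prices. Permuting the SPs does not change any $q_k$, so we may apply Lemma 1(ii) to sorted price vectors. This gives
$$\sum_k\frac{(q_k(\mathbf p)-q_k(\mathbf p'))^2}{m_k}\le C\int_0^1|F_{\mathbf p}(t)-F_{\mathbf p'}(t)|\,dt.$$
For two independent draws from an equilibrium, the right side has expectation at most $C/\sqrt M$, because $F_{\mathbf p}(t)$ is an average of independent indicators. For vectors that differ in one price, it is at most $C/M$.

Every sequence of equilibria with $M\to\infty$ therefore has a subsequence along which the class totals converge in probability to constants. The convergence is uniform over unilateral deviations. In this appendix, $q_k$ denotes these constants, and we call them a *limit outcome*. Define
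$$h=\frac1W\sum_k\alpha_kq_k,\qquad u_k=1-\frac{q_k}{m_k}-\alpha_kh,\qquad c(t)=\max\Big\{0,\ \max_k\frac{u_k-t}{\theta_k}\Big\},$$
$$\Gamma=\{(t,k):t\in[0,1],\ u_k=t+\theta_kc(t)\},\qquad r=\max_{(t,k)\in\Gamma}\frac{t\,c(t)}{\theta_k}.$$
The set $\Gamma$ lists the prices that each class is willing to accept.

**Lemma 4.** *Along such a subsequence the following hold.*

*(i) The expected congestion of an SP that announces $t$ tends to $c(t)$, uniformly in the SP and in $t$. Also $r>0$, and $\pi_i/B\to r$ uniformly in $i$.*

*(ii) Each class with $q_k>0$ has a price $t_k$ such that $(t_k,k)\in\Gamma$, $t_kc(t_k)=\theta_kr$ and $c(t_k)\ge\sqrt r$. Moreover,*
$$\sum_{k:\,q_k>0}\frac{\theta_kq_k}{c(t_k)}=B_t.\tag{11}$$

*Proof.* Let $\hat u_k$ be the realized counterpart of $u_k$ at finite $M$. By (1),
$$c_j=\max\Big\{0,\ \max_k\frac{\hat u_k-p_j}{\theta_k}\Big\},$$
and $\hat u_k=p_j+\theta_kc_j$ whenever $x_{jk}>0$. Since $\hat u$ is bounded and tends to $u$ in probability, the first claim follows.

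If all $u_k\le0$, then total licensed traffic tends to zero. This forces $q_k=0$ and $u_k=1$ for all $k$, a contradiction. So $c(t)>0$ for small $t$, which shows that $\Gamma$ is nonempty and $r>0$.

Put $w_{jk}=\theta_kx_{jk}/y_j$, with $w_{jk}=0$ if $y_j=0$. Then $\sum_kw_{jk}\le1$ and
$$\frac{p_jx_j}B=\sum_kw_{jk}\,\frac{p_jc_j}{\theta_k}.\tag{12}$$
By compactness, the pairs $(p_j,k)$ with $x_{jk}>0$ approach $\Gamma$ uniformly as $\hat u\to u$. Hence $\pi_j/B\le r+o(1)$.

For the reverse inequality, observe that if $(t,k)\in\Gamma$, $t'<t$ and $\theta_l>\theta_k$, then
$$\frac{u_l-t'}{\theta_l}\le c(t)+\frac{t-t'}{\theta_l}<\frac{u_k-t'}{\theta_k}.\tag{13}$$
So, with probability tending to one, an SP that announces $t'$ serves no class heavier than $k$. It earns at least $B\,(t'c(t')/\theta_k-o(1))$. Choosing $(t,k)$ to attain $r$ and letting $t'\uparrow t$ proves (i).

Let $\Gamma^*\subseteq\Gamma$ be the set of pairs attaining $r$, and fix a neighborhood of it. When $\hat u$ is close to $u$, any served pair outside this neighborhood has $p_jc_j/\theta_k$ below $r$ by a fixed amount. Total expected profit tends to $B_tr$, so by (12) the expected sum of $Bw_{jk}$ over those pairs tends to zero. Since $x_{jk}\le Bw_{jk}/\theta_K^2$, their expected customer mass also tends to zero.

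If $(t,k)\in\Gamma^*$, then (13) gives $r\ge t'(u_k-t')/\theta_k^2$ for $0\le t'<t$, and equality holds at $t'=t$. Thus $t\le u_k/2$. It follows that $t$ is the smaller root of $t(u_k-t)=\theta_k^2r$, and that $c(t)=(u_k-t)/\theta_k\ge\sqrt r$.

Each class with $q_k>0$ therefore occurs in $\Gamma^*$ with exactly one price $t_k$, and its customers pay that price in the limit. So $B_tr=\sum_{k:\,q_k>0}q_kt_k$, which is (11). ∎

### Proof of part (a)

Write $\rho=\rho(\kappa)$. If the claim fails, some limit outcome has $r<\rho(c^u)^2$.

The function $c$ is piecewise linear. Away from its kinks, wherever it is positive, its slope is $-1/\theta_k$ for a class with $(t,k)\in\Gamma$. The definition of $r$ therefore gives
$$t\,c(t)\le\kappa\theta_Kr\quad\text{for all }t,\qquad -t\,c(t)\,c'(t)\le r\quad\text{for almost all }t.$$
Put $\bar t=\kappa\theta_K\sqrt r$. The first inequality gives $c(\bar t)\le\sqrt r$. Integrating the second gives
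$$c(t)^2\le r\big(1+2\ln(\bar t/t)\big)\qquad(0<t\le\bar t).\tag{14}$$
At $\tau=\theta_K\sqrt{\rho r}$, the right side equals $r/\rho$, by (3).

Fix $t\in(0,\tau)$. The function $s^2(1+2\ln(\bar t/s))$ is strictly increasing on $(0,\bar t]$, so (14) gives $\max_{s\le t}s\,c(s)<\theta_Kr$. An SP's profit is at most $Bp_jc_j/\theta_K$. By Lemma 4(i), no price in $[0,t]$ is a best response of any SP once $M$ is large.

An SP that announces $t$ is then the cheapest almost surely. Also $t<\theta_K\rho c^u<\theta_Kp^u$ for large $M$. Lemma 2 gives $c(t)\ge c^u$. Letting $t\uparrow\tau$, we obtain
$$c^u\le c(\tau)\le\sqrt{r/\rho}<c^u,$$
a contradiction. ∎

### Proof of part (b)

Take $K\ge2$, $\beta=\kappa^{-1/(K-1)}$ and $B_t=W^{3/2}$. Write $\theta=\theta_\infty$, which tends to zero with $W$, and take $W$ small enough that $\kappa\theta\le1$. Set
$$\theta_k=\theta\,\beta^{\,k-K},\qquad m_K=1-\delta,\qquad m_k=\frac{\delta}{K-1}\quad(k<K).$$
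Below, $\lambda=2c^u$ and $Q^u=1-\lambda=(B_t+2W)c^u$ denote the limiting unbundled values. The symbol $o(1)$ refers to $\delta\to0$ with $K$ and $W$ fixed, uniformly over limit outcomes.

**All classes are served.** By part (a) and Lemma 4(ii), every served class has $c(t_k)\ge\sqrt\rho\,c^u$. The classes $k<K$ thus contribute $o(1)$ to (11). For small $\delta$, class $K$ is served, and $v:=c(t_K)=\theta q_K/B_t+o(1)$.

Write $q_K=\varphi Q^u$. By (2),
$$v=\varphi c^u+o(1),\qquad h=\varphi\lambda+o(1).$$
Since $u_K=\theta(v+r/v)$ and $r\le v^2$, we have $0\le u_K\le\theta\varphi\lambda+o(1)$. The definition of $u_K$ reads $1=\varphi(1-\theta\lambda)+u_K+o(1)$. Hence
$$1-o(1)\le\varphi\le\frac1{1-\theta}+o(1).\tag{15}$$
In particular, $v<h$ for small $\delta$. For every class, $u_k\le t_K+\theta_kv=u_K+(\theta_k-\theta)v$, and so
$$1-\frac{q_k}{m_k}\le1-\frac{q_K}{m_K}+(\theta_k-\theta)(v-h)<1.$$
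Thus $q_k>0$ for all $k$.

**Congestion grows from class to class.** Let $s_k=c(t_k)/\sqrt r\ge1$, so that $t_k=\theta_k\sqrt r/s_k$. Dividing
$$t_k+\theta_kc(t_k)=u_k\le t_{k+1}+\theta_kc(t_{k+1})$$
by $\theta_k\sqrt r$ gives $s_k+1/s_k\le s_{k+1}+\beta/s_{k+1}$. With $f(s)=s+1/s$, this says
$$f(s_{k+1})-f(s_k)\ge\frac{1-\beta}{s_{k+1}}.$$
In particular, $s_{k+1}>s_k$. Since $\frac d{ds}D(s^2)=2sf'(s)$ and $f'\ge0$ on $[1,\infty)$,
$$D(s_{k+1}^2)-D(s_k^2)\ge2(1-\beta)\frac{s_k}{s_{k+1}}\ge2(1-\beta)\Big(1+\ln\frac{s_k}{s_{k+1}}\Big).$$
Summing over $k<K$ and using $s_1\ge1$ gives
$$D(s_K^2)+(1-\beta)\ln s_K^2\ge2(1-\beta)(K-1).$$
Therefore $s_K^2\ge S$, where $S>1$ is the unique solution of
$$D(S)+(1-\beta)\ln S=2(1-\beta)(K-1).$$
The number $S$ depends only on $K$ and $\kappa$. As $K\to\infty$, we have $\beta\to1$ and $(1-\beta)(K-1)\to\ln\kappa$, so $S\to1/\rho$.

**Profit and welfare.** By (15), the limiting profit ratio of every SP is
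$$\frac r{(c^u)^2}=\frac{v^2}{s_K^2(c^u)^2}\le\frac1{(1-\theta)^2S}+o(1).$$
Customer surplus in the limit is at most $(Q^u)^2/(2(1-\theta)^2)+o(1)$. The limit of $SW^u$ is at least $B_t(c^u)^2$. So the limiting welfare ratio is at most
$$\frac1{(1-\theta)^2}\left(\frac1S+\frac{(B_t+2W)^2}{2B_t}\right)+o(1).$$
Because $B_t=W^{3/2}$, both $\theta$ and $(B_t+2W)^2/B_t$ tend to zero with $W$.

Choose $K$ large, then $W$ small, and then $\delta\le\eta$ small. Both ratios are then at most $\rho+\eta/2$ in every limit outcome. If (b) failed for infinitely many $M$, the offending equilibria would have a limit outcome that violates this bound. ∎

For comparison, suppose there is a single class with $\theta_1=\theta$. Then $r=\max_t t(u_1-t)/\theta^2$, so $u_1=2\theta v$ and $r=v^2$. The calculation leading to (15) gives $\varphi=1$, and both ratios tend to $1$.
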